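# The Quantum Communication Complexity of Estimating Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties hold unlimited iid samples of a Gaussian or symmetric binary pair with unknown correlation $\rho$. Hadar, Liu, Polyanskiy and Shayevitz showed that estimating $\rho$ with root mean square error $\epsilon$ takes $\frac{1+o(1)}{2\epsilon^2\ln 2}$ classical bits. We solve the quantum version of their problem: the complexity is
$$\frac{\pi^2+o(1)}{4\,\epsilon\ln 2}\quad\text{qubits},$$
with or without prior entanglement. We also determine the local minimax complexity at every $\rho\in(-1,1)$, which is this quantity multiplied by $1-\rho^2$. The lower bound comes from continuing the output statistics of a protocol to complex correlations. The matching protocol passes a set of oscillators back and forth, in an entangled state designed to make each transfer as cheap as possible. As an application, we find the exact first-order communication cost of simulating the Ising interaction with free entanglement. It is $\pi/(2\ln 2)$ qubits per unit of interaction time.

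## 1 Introduction

Correlation is the simplest statistical parameter that two parties can learn together although neither can learn it alone. When samples are unlimited, the accuracy of an estimate depends only on the communication. The problem therefore measures how much one unit of communication can reveal about a joint distribution. Hadar, Liu, Polyanskiy and Shayevitz [HLPS19] answered this question for classical bits. With $k$ bits the minimax quadratic risk is $(1+o(1))/(2k\ln 2)$, and a single message attains it.

In this paper we answer it for qubits. The minimax root mean square error of $k$-qubit protocols is $(1+o(1))\pi^2/(4k\ln 2)$, and the local error near $\rho$ is smaller by exactly the factor $1-\rho^2$. Our lower bound allows unlimited entanglement and interaction. Our protocol needs neither prior entanglement nor shared randomness.

The closest earlier results concern the Gap-Hamming and gapped inner product problems. Distributed amplitude estimation [BCW98, BHMT02] reaches accuracy $\epsilon$ with $O(\epsilon^{-1}\log(1/\epsilon))$ qubits, and an $\Omega(1/\epsilon)$ bound follows from Razborov's theorem [Raz03]; see [BCR+10, Mon16] and the recent [GP26]. Logarithmic overheads of this kind have been removed for related problems [CCH+22], and amplitude estimation has been parallelized [OWY25]. These arguments all lose at least constant factors. They do not show that a limiting constant exists, or that entanglement leaves it unchanged.

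Our main technical result identifies the price of one operation. Suppose that Alice and Bob hold unit vectors $x$ and $y$, possibly in superposition. Informally,
$$\textbf{multiplying the state by }e^{iT\langle x,y\rangle}\textbf{ costs }\ \frac{\pi T}{2\ln 2}\ \textbf{ qubits.}$$
In the lower bound, $\pi$ enters through the width of the strip that Fisher's transform $\operatorname{artanh}$ makes out of the unit disc. In the protocol, it enters through an integral over the entanglement spectrum of a chain of oscillators. The two constants agree.

The same result settles a question from the theory of bipartite interactions, which asks what an interaction can produce and what is needed to simulate it [BHLS03]. The basic example is the Ising gate $e^{i\tau Z\otimes Z}$ with small $\tau$. It can generate about $1.9123\,\tau$ ebits [CLVV03], so a simulation needs at least that many qubits. Simulations using few resources were given in [CDKL01, Ber07], but we know of no earlier matching bounds. We show that the cost is $\pi\tau/(2\ln 2)\approx 2.2662\,\tau$ qubits, to first order in $\tau$.

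Several ingredients come from earlier work. The lower bound starts from the factorization of Linial and Shraibman [LS09]. It ends with an extremal inequality of Bohman [Boh60], which also underlies the $\pi$-corrected Heisenberg limit [GDWB20]. Producing a phase by moving an oscillator around a loop is a standard way to build gates (see [SNB+06]). Compressing each message by state redistribution follows Touchette [Tou15]. Alternating small phases with a reflection is the idea behind the mean estimator of [KO23], and cheap reflections about a maximally entangled state appear in [AHL+14, CCH+22]. The new steps are the sharp analytic continuation bound, the entangled state of Section 7.1, and the one-shot compression of Section 7.2.

*Organization.* Section 2 states the results and Section 3 collects background. Section 4 derives the upper bounds from the phase gate. Section 5 proves the lower bounds, and Section 6 treats the Ising interaction. Section 7 constructs the phase gate.

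## 2 Main results

Alice holds $\mathbf X$ and Bob holds $\mathbf Y$, which consist of $n$ iid copies of a pair $(X,Y)$ with $\mathbb E XY=\rho\in[-1,1]$. In the *binary case* $X$ and $Y$ are unbiased signs. In the *Gaussian case* they are jointly Gaussian and standard.

In a *$k$-qubit protocol*, the parties apply local quantum operations depending on their samples and exchange registers of predetermined sizes, $k$ qubits in total. The number of messages is unrestricted. At the end Bob measures and outputs $\hat\rho\in[-1,1]$. A *plain* protocol starts with no shared resource. An *assisted* protocol may start with any entangled state that is independent of the samples.

The global and local minimax risks of plain protocols are
$$R^{\rm q}=\inf\ \sup_{|\rho'|\le1}\mathbb E_{\rho'}(\hat\rho-\rho')^2,\qquad R^{\rm q}_{\rho,\delta}=\inf\ \sup_{|\rho'-\rho|\le\delta}\mathbb E_{\rho'}(\hat\rho-\rho')^2,$$
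where the infima run over $n$ and all plain $k$-qubit protocols. We write $R^{\rm ent}$ and $R^{\rm ent}_{\rho,\delta}$ for the assisted versions, which can only be smaller. In the next two theorems $\rho\in(-1,1)$ is fixed and $k\to\infty$.

**Theorem 1 (Upper bounds).** *In both the binary and the Gaussian case, if $\delta\to0$ then*
$$R^{\rm q}_{\rho,\delta}\le(1+o(1))\left(\frac{\pi^2(1-\rho^2)}{4k\ln2}\right)^2.$$
*Moreover,*
$$R^{\rm q}\le(1+o(1))\left(\frac{\pi^2}{4k\ln2}\right)^2 .$$

**Theorem 2 (Lower bounds).** *In both cases, if $k\delta\to\infty$ then*
$$R^{\rm ent}_{\rho,\delta}\ge(1-o(1))\left(\frac{\pi^2(1-\rho^2)}{4k\ln2}\right)^2.$$
*In particular, taking $\rho=0$,*
$$R^{\rm ent}\ge(1-o(1))\left(\frac{\pi^2}{4k\ln2}\right)^2 .$$
*These bounds also hold for assisted protocols that exchange at most $2k$ classical bits, even if the speaking order depends on the transcript.*

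By teleportation, the two theorems also determine the complexity with entanglement and classical messages. It is $(\pi^2+o(1))/(2\epsilon\ln2)$ bits.

**Remark 1 (Inner products).** Projecting two unit vectors onto shared Gaussian directions produces Gaussian samples whose correlation is the inner product. Conversely, the normalized inner product of $n\gg k^2$ binary samples equals $\rho$ up to root mean square error $o(1/k)$. Hence, with shared randomness or entanglement, estimating the inner product of real unit vectors of unrestricted dimension also costs $(\pi^2+o(1))/(4\epsilon\ln 2)$ qubits.

For the application, let $\mathcal C(\tau)$ be the infimum of the rates $R$ such that assisted protocols with $nR$ qubits implement $(e^{i\tau Z\otimes Z})^{\otimes n}$ with diamond-norm error tending to zero. Here each gate acts on one qubit of Alice and one of Bob, and both directions of communication are counted.

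**Theorem 3 (Simulating the Ising interaction).** *For $0<\tau<\pi/4$,*
$$\frac\pi4\tan2\tau-\frac12\tan^22\tau\ \le\ \mathcal C(\tau)\ln2\ \le\ \frac{\pi\tau}{2}.$$
*Consequently $\mathcal C(\tau)=\frac{\pi\tau}{2\ln2}-O(\tau^2)$ as $\tau\to0$.*

All of our upper bounds follow from the next theorem. Let Alice's register $\mathsf X$ have a finite basis $\{|\xi\rangle\}$, and let Bob's register $\mathsf Y$ have a finite basis $\{|\upsilon\rangle\}$. Each $\xi$ determines a vector $x\in\mathbb R^n$ and a guess $\tilde y\in\mathbb R^n$. Each $\upsilon$ determines a vector $y$ and a guess $\tilde x$. Call $(\xi,\upsilon)$ *admissible* if
$$\|x-\tilde x\|^2\le V\quad\text{and}\quad\|y-\tilde y\|^2\le V .$$
A pure state of $\mathsf{XY}$ and a reference system is admissible if it is supported on admissible pairs. Define the gate
$$U|\xi,\upsilon\rangle=e^{i\langle x,y\rangle}|\xi,\upsilon\rangle .$$

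**Theorem 4 (Phase gate).** *Fix $c>0$ and an even $r\ge4$. Let $V\to\infty$ and $n\le V^c$. There are a shared pure state $\Theta$ on $O(n\ln^5V+\ln\dim\mathsf{XY})$ qubits, and an $r$-message protocol with shared randomness that communicates*
$$(1+o(1))\,\frac{\pi V}{2\ln2\,\cos(\pi/r)}$$
*qubits, with the following property. For every admissible $\psi$, the protocol maps $\psi\otimes\Theta$ to a state within distance $V^{-\omega(1)}$ of $U\psi\otimes\Theta$. The estimates are uniform in the registers and the vectors.*

The protocol returns $\Theta$, so this state can be reused. That is how we dispense with prior entanglement in Theorem 1.

**Remark 2.** Theorem 3 shows that the constant in Theorem 4 is optimal as $r\to\infty$. We do not know whether the factor $1/\cos(\pi/r)$ is optimal for fixed $r$.

## 3 Preliminaries

### 3.1 Notation

Entropies are measured in nats. The distance between states is the purified distance, which for pure states is the sine of the angle between them. It is a metric, it contracts under channels, and it bounds the total variation distance between measurement outcomes. A quantity is *negligible* if it decays faster than every power of the large parameter.

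### 3.2 State redistribution

The conditional max-entropy of a state $\varrho_{CB}$ is [KRS09]
$$H_{\max}(C|B)=\max_{\varsigma_B}\ \ln\big\|\sqrt{I_C\otimes\varsigma_B}\,\sqrt{\varrho_{CB}}\big\|_1^2 ,$$
where $\varsigma_B$ ranges over states. Its smooth version $H^\eta_{\max}$ is the infimum over subnormalized states within distance $\eta$. It does not change when $B$ or $C$ is embedded in a larger space [TCR10].

The next lemma is Theorem 3 of Berta, Christandl and Touchette [BCT16]. We have added their two bounds to get the second inequality, and used the duality $-H^\eta_{\min}(C|BR)=H^\eta_{\max}(C|A)$ of [TCR10].

**Lemma 1 ([BCT16]).** *Let $\psi_{ACBR}$ be a known finite-dimensional pure state. A sender holds $AC$, a receiver holds $B$, and $R$ is a reference. One message of $q$ qubits transfers $C$ to the receiver with error $O(\sqrt\eta)$. The protocol draws on at most $\log_2\dim C$ ebits, and its net consumption $e$ of ebits, which may be negative, satisfies*
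$$q\ln2\le\tfrac12\big[H^\eta_{\max}(C|B)+H^\eta_{\max}(C|A)\big]+O(\ln\tfrac1\eta),$$
$$(q+e)\ln2\le H^\eta_{\max}(C|B)+O(\ln\tfrac1\eta).$$
*The error refers to the joint state, including $R$ and the ebits returned.*

We bound max-entropies as follows.

**Lemma 2.** *Let $\psi$ be a unit vector, and suppose that $\|\psi-G\chi\|\le\eta\le\frac12$ for a vector $\chi$ and a finite-rank operator $G$ on $CB$. Then*
$$H^\eta_{\max}(C|B)_\psi\le\ln\big(4\|\chi\|^2\,\|\operatorname{tr}_CGG^\dagger\|\big).$$

*Proof.* We have $\|G\chi\|\ge\frac12$, and the normalization of $G\chi$ is within distance $\eta$ of $\psi$. Let $\chi_{CB}$ be the marginal of $|\chi\rangle\langle\chi|$. For any state $\varsigma_B$, the Cauchy–Schwarz inequality gives
$$\big\|\sqrt{I\otimes\varsigma_B}\;G\sqrt{\chi_{CB}}\big\|_1^2\le\|\chi\|^2\operatorname{tr}\big[\varsigma_B\operatorname{tr}_CGG^\dagger\big].$$
The left side is unchanged if $G\sqrt{\chi_{CB}}$ is replaced by $\sqrt{G\chi_{CB}G^\dagger}$. ∎

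### 3.3 Phase estimation

The following two facts are known [BDM99, Boh60, GDWB20]. We include their short proofs.

**Lemma 3.** *Let $w_t=T^{-1/2}\cos\frac{\pi t}{2T}$ for integers $|t|\le T$. There is a measurement of $\sum_tw_te^{it\phi}|t\rangle$ whose outcome satisfies $\mathbb E(\hat\phi-\phi)^2\le(\pi/2T)^2+O(T^{-3})$ for all $|\phi|\le2$.*

*Proof.* Use the Fourier measurement, whose outcome $\hat\phi\in(-\pi,\pi]$ has density $\frac1{2\pi}|\sum_tw_te^{it(\phi-\hat\phi)}|^2$. Put $D=|1-e^{i(\hat\phi-\phi)}|^2$ and extend $w$ by zero. By Parseval's identity,
$$\mathbb ED=\sum_t(w_{t+1}-w_t)^2=2-2\cos\frac\pi{2T},\qquad \mathbb ED^2=\sum_t(w_{t+1}-2w_t+w_{t-1})^2=O(T^{-3}).$$
Since $|\hat\phi-\phi|\le\pi+2<2\pi$, we have $(\hat\phi-\phi)^2\le D+O(D^2)$. ∎

**Lemma 4.** *If a real random variable $Z$ satisfies $\mathbb Ee^{isZ}=0$ for all $|s|>1$, then $\mathbb EZ^2\ge\pi^2$.*

*Proof.* Assume that $\mathbb EZ^2<\infty$, and let $\mu$ be the law of $Z$. The characteristic function is $C^2$, so it and its second derivative vanish at all nonzero integers. Hence the images of $\mu(dz)$ and $z^2\mu(dz)$ in $\mathbb R/2\pi\mathbb Z$ are both uniform, with total masses $1$ and $\mathbb EZ^2$. Every $z$ that maps into the arc of radius $\gamma$ around $\pi$ has $z^2\ge(\pi-\gamma)^2$. Compare the two measures on this arc and let $\gamma\to0$. ∎

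## 4 Proof of the upper bounds (Theorem 1)

With free entanglement, one application of Theorem 4 to the sample vectors would prepare the state of Lemma 3. The state $\Theta$ would then be too large for a plain protocol to distribute. We therefore apply a much smaller gate many times, to a superposition of subsamples.

Put $\lambda=\rho$ in the local problem and $\lambda=0$ in the global problem, and let $v=1-\lambda^2$. Write $\rho'$ for the true correlation. Uniformly over the allowed $\rho'$,
$$\mathbb E(X-\lambda Y)^2=\mathbb E(Y-\lambda X)^2=v+o(1).$$
Fix an even $r\ge4$. For each large integer $T$ we construct a plain protocol with
$$k=(1+o(1))\frac{\pi vT}{2\ln2\,\cos(\pi/r)}\qquad\text{and risk at most}\qquad(1+o(1))\Big(\frac\pi{2T}\Big)^2. \tag{1}$$
Since $r$ is arbitrary, this proves the theorem.

**Step 1: the samples.** Let $n$ be a power of two in $[T^3,2T^3)$. The parties clip their samples to $[-\ln T,\ln T]$ and round them to multiples of $T^{-2}$. The resulting empirical correlation $\bar\rho=\frac1n\sum_iX_iY_i$ satisfies $\mathbb E(\bar\rho-\rho')^2=O(T^{-3})$. By Chebyshev's inequality, with probability $1-o(T^{-2})$,
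$$|\bar\rho|\le2,\qquad\tfrac1n\|\mathbf X-\lambda\mathbf Y\|^2\le v+o(1),\qquad\tfrac1n\|\mathbf Y-\lambda\mathbf X\|^2\le v+o(1). \tag{2}$$
In Steps 2–4 we fix samples satisfying (2).

**Step 2: the initial state.** Let $N=\lceil T^{0.9}\rceil$ and $L=\lceil T^{0.99}\rceil$. Alice prepares and distributes the states
$$\sum_{|t|\le T}w_t|t\rangle|t\rangle\qquad\text{and}\qquad\Phi=n^{-N/2}\sum_{\mathbf i\in[n]^N}|\mathbf i\rangle|\mathbf i\rangle .$$
This takes $O(N\ln T)=o(T)$ qubits. Write $\mathbf X_{\mathbf i},\mathbf Y_{\mathbf i}\in\mathbb R^N$ for the subsamples selected by $\mathbf i$.

We will use Theorem 4 with labels $\xi=(t,\mathbf X_{\mathbf i})$ and $\upsilon=(t,\mathbf Y_{\mathbf i})$, which the parties can compute and erase locally. With $\vartheta=\sqrt{T/(LN)}$, the vectors are
$$x=\tfrac tT\vartheta\,\mathbf X_{\mathbf i},\qquad\tilde x=\tfrac tT\vartheta\lambda\,\mathbf Y_{\mathbf i},\qquad y=\vartheta\,\mathbf Y_{\mathbf i},\qquad\tilde y=\vartheta\lambda\,\mathbf X_{\mathbf i}.$$
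By (2) and Hoeffding's inequality, there is $V=(v+o(1))T/L$ for which all but a negligible fraction of the $\mathbf i$ give admissible pairs for every $t$. The dimension $N$ is at most $V^{100}$. The state $\Theta$ has $O(N\ln^5T)=o(T)$ qubits, and Alice distributes it as well.

**Step 3: one cycle.** The parties first run the protocol of Theorem 4. For a given $t$, its gate acts on the index registers as $e^{it\bar\rho/L}e^{i\Delta_t}$, where $\Delta_t$ is multiplication by
$$\frac tL\Big(\frac1N\langle\mathbf X_{\mathbf i},\mathbf Y_{\mathbf i}\rangle-\bar\rho\Big).$$

They then apply the reflection $\mathcal R=2|\Phi\rangle\langle\Phi|-I$ as follows. Identify $[n]^N$ with a vector space over $\mathbb F_2$. Fix a list of $T^{O(1)}$ vectors $s$ on which every nontrivial character has average at most $T^{-2}$ in absolute value [NN93]. Alice prepares the uniform superposition $|u\rangle$ over the list. By passing this register to Bob and back, both parties add $s$ to their index. Alice reflects the register about $|u\rangle$, and they undo the additions.

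For a character $\chi$, the additions multiply $\sum_{\mathbf i}\chi(\mathbf i)|\mathbf i,\mathbf i\rangle$ by $\chi(s)$. The register therefore stays equal to $|u\rangle$ if $\chi$ is trivial, and has overlap at most $T^{-2}$ with $|u\rangle$ otherwise. So the procedure implements $\mathcal R$ on the span of the $|\mathbf i,\mathbf i\rangle$ with error $O(T^{-2})$, using $O(\ln T)$ qubits.

The parties run $L$ such cycles. The total communication is as stated in (1).

**Step 4: the accumulated phase.** For uniform $\mathbf i$, the variable $\Delta_t$ is centered and subgaussian with scale $O(T\ln^2T/(L\sqrt N))$. With $\gamma=T^{-0.43}$, it follows that
$$\langle\Phi,\Delta_t\Phi\rangle=0,\qquad\|\Delta_t\Phi\|\le\gamma,\qquad\|\Delta_t^3\Phi\|\le\gamma^3 .$$
Let $\Phi_t=(1-i\Delta_t/2)\Phi$. For all real $z$ we have $e^{iz}(1-iz/2)=1+iz/2+O(|z|^3)$. Also $\mathcal R(1+i\Delta_t/2)\Phi=\Phi_t$, because $\Delta_t\Phi\perp\Phi$. Therefore
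$$\|\mathcal Re^{i\Delta_t}\Phi_t-\Phi_t\|=O(\gamma^3).$$

Let $\Psi_j$ be the normalization of $\sum_tw_te^{ijt\bar\rho/L}|t,t\rangle\otimes\Phi_t\otimes\Theta$. It has negligible weight on inadmissible pairs. Hence one cycle maps $\Psi_j$ to within $O(\gamma^3)$ of $\Psi_{j+1}$. Replacing every $\Phi_t$ by $\Phi$ in $\Psi_0$ and $\Psi_L$ costs $O(\gamma)$.

Finally Alice sends her copy of $t$ to Bob, who erases it. He then holds $\sum_tw_te^{it\bar\rho}|t\rangle$ up to error
$$O(\gamma+L\gamma^3)=O(T^{-0.3}),$$
and he measures $\hat\phi$ as in Lemma 3.

**Step 5: the risk.** So far, an event of probability $O(T^{-0.3})$ could cause a large error. To prevent this, the parties repeat Steps 1–4 on fresh samples $\lceil\ln^2T\rceil$ times, with $\lceil T^{0.95}\rceil$ in place of $T$. This costs $o(T)$ qubits. Each repetition is accurate to $T^{-0.9}$ with probability $1-o(1)$. So the interval of radius $T^{-0.9}$ around their median contains $\rho'$, except with negligible probability.

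Bob projects $\hat\phi$ onto this interval and then onto $[-1,1]$. By Lemma 3 and Step 1, his risk is at most
$$(1+o(1))\Big(\frac\pi{2T}\Big)^2+O(T^{-0.3}\cdot T^{-1.8})+o(T^{-2}),$$
as required in (1).

It remains to remove the shared randomness of Theorem 4, which we do by Newman's argument [New91]. There are $\exp(T^{O(1)})$ possible rounded inputs. By Hoeffding's inequality and a union bound, some list of $T^{O(1)}$ random strings reproduces the first two moments of the output to within $T^{-3}$ on every input. Alice picks a string from this list and announces its position, at a cost of $O(\ln T)$. ∎

## 5 Proof of the lower bounds (Theorem 2)

Throughout this section let
$$\kappa=\frac{4k\ln2}{\pi}.$$
We show that, as functions of $\operatorname{artanh}\rho$, the statistics of a protocol have essentially no frequencies above $\kappa$.

**Lemma 5.** *Consider an assisted protocol with $k$ qubits, or with $2k$ classical bits, in which Bob outputs a complex number $\varphi$ with $|\varphi|\le1$. Then $F(\rho)=\mathbb E_\rho\varphi$ is a power series in $\rho$ whose coefficients have absolute sum at most $2^k$. Its extension to the closed unit disc satisfies*
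$$|F(\tanh\zeta)|\le e^{\kappa|\operatorname{Im}\zeta|}\qquad\text{for }|\operatorname{Im}\zeta|\le\pi/4. \tag{3}$$

*Proof.* By teleportation and padding, we may assume that exactly $2k$ classical bits are exchanged. Let $\Psi$ be the shared state, taken to be pure. For a transcript $m$, let $a(m)$ and $b(m)$ count the bits sent by Alice and by Bob.

The probability of $m$ on inputs $\mathbf x,\mathbf y$ has the form $\langle\Psi,A_m(\mathbf x)\otimes B_m(\mathbf y)\Psi\rangle$, with $0\le A_m,B_m\le I$. If Bob's bits are replaced by fair coins, Alice's actions form a complete measurement, and vice versa. Hence
$$\sum_m2^{-b(m)}A_m(\mathbf x)=I,\qquad\sum_m2^{-a(m)}B_m(\mathbf y)=I. \tag{4}$$

Weighting Bob's last measurement by $\varphi$ replaces $B_m$ with $B_m^\varphi=B_m^{1/2}K_mB_m^{1/2}$, where $\|K_m\|\le1$. Define
$$f(\mathbf x)=\big(2^{-b(m)/2}A_m(\mathbf x)\Psi\big)_m,\qquad g(\mathbf y)=\big(2^{-a(m)/2}B^\varphi_m(\mathbf y)\Psi\big)_m .$$
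Since $A_m^2\le A_m$ and $(B_m^\varphi)^\dagger B_m^\varphi\le B_m$, equation (4) gives $\|f\|,\|g\|\le1$. Moreover $\mathbb E[\varphi\,|\,\mathbf x,\mathbf y]=2^k\langle f(\mathbf x),g(\mathbf y)\rangle$. This is the factorization of [LS09].

Expand $f$ and $g$ in the Walsh basis or the orthonormal Hermite basis, as appropriate. Then
$$F(\rho)=2^k\sum_\alpha\rho^{|\alpha|}\langle f_\alpha,g_\alpha\rangle,$$
and $\sum_\alpha|\langle f_\alpha,g_\alpha\rangle|\le1$ by Cauchy–Schwarz and Parseval. This proves the first claim.

The map $\tanh$ sends the strip $|\operatorname{Im}\zeta|\le\pi/4$ into the closed unit disc. Thus $|F(\tanh\zeta)|\le2^k$ on the strip. On the real axis $|F(\tanh\zeta)|\le1$, because there it is an expectation of $\varphi$. Hadamard's three-lines theorem, applied to each half of the strip, gives (3). ∎

*Proof of Theorem 2.* Suppose that along a sequence $k\to\infty$ there are protocols with local risk at most $\Lambda(1-\rho^2)^2/\kappa^2$, for a constant $\Lambda$. We must show that $\Lambda\ge\pi^2$.

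Choose $H\to\infty$ slowly enough that $H^2\le\kappa\delta$ and $H^4=o(\kappa)$. Draw $h\sim\mathcal N(0,H^2)$ and run the protocol at correlation
$$\rho_h=\tanh(\operatorname{artanh}\rho+h/\kappa).$$
Put $\hat h=\kappa(\hat\rho-\rho)/(1-\rho^2)$ and $Z_k=\hat h-h$.

The event $|h|\le H^2$ has probability $1-o(1)$. On this event $|\rho_h-\rho|\le\delta$, and Taylor's theorem gives
$$Z_k=\frac{\kappa(\hat\rho-\rho_h)}{1-\rho^2}+O(H^4/\kappa).$$
Hence the $Z_k$ are tight, and a subsequence converges in law to some $Z$ with $\mathbb EZ^2\le\Lambda$.

Fix $s>1$ and apply Lemma 5 to $\varphi=e^{is\hat h}$. If $p_H$ denotes the density of $h$, then
$$\mathbb Ee^{isZ_k}=\int_{\mathbb R}p_H(h)\,e^{-ish}F(\rho_h)\,dh .$$
Shift the contour to $\mathbb R-iH$, which is allowed because $H<\pi\kappa/4$. For real $h$ we have $|p_H(h-iH)|=e^{1/2}p_H(h)$. On the new contour $|e^{-ish}|=e^{-sH}$, and $|F(\rho_h)|\le e^H$ by (3). Therefore
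$$|\mathbb Ee^{isZ_k}|\le e^{1/2-(s-1)H}\longrightarrow0 .$$
By conjugation the same holds for $s<-1$. Lemma 4 now gives $\Lambda\ge\mathbb EZ^2\ge\pi^2$. ∎

## 6 Simulating the Ising interaction (Theorem 3)

For the upper bound, apply Theorem 4 with $\xi,\upsilon\in\{\pm1\}^n$, vectors $x=\sqrt\tau\,\xi$ and $y=\sqrt\tau\,\upsilon$, zero guesses, and $V=\tau n$. Every state is admissible, and $U$ is the required gate. Let $n\to\infty$ and then $r\to\infty$.

For the lower bound, take a $k$-qubit simulation with error $o(1)$, and let $n$ be even. Given sign vectors $\mathbf x$ and $\mathbf y$, Alice inputs $|\mathbf x\rangle$ and Bob inputs $(|\mathbf y\rangle+|-\mathbf y\rangle)/\sqrt2$. Bob then measures one of the Pauli observables $\sigma_x,\sigma_y$ on the span of $|\pm\mathbf y\rangle$, chosen at random. He multiplies the outcome by $i$ in the second case. His output has modulus at most one, and its mean is $\frac12e^{-2i\tau\langle\mathbf x,\mathbf y\rangle}+o(1)$, uniformly in the inputs.

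Let $g_j$ be the average of this mean over pairs that agree in exactly $j$ coordinates, so that
$$g_{n/2+d}=\tfrac12e^{-4i\tau d}+o(1).$$
Let $F$ be the function of Lemma 5 in the binary case, and set $t=\frac n2\tan2\tau$. By Euler's beta integral,
$$J:=\frac12\int_{-1}^1F(\rho)\Big(\frac{1+\rho}{1-\rho}\Big)^{it}d\rho=\sum_{j=0}^nW_jg_j,\qquad W_j=\binom nj\mathrm B(j+1+it,\;n-j+1-it).$$

Move the contour to the upper unit semicircle. There $(1+z)/(1-z)$ has argument $\pi/2$, and $|F|\le2^k$. The integrand is bounded on the half disc, so the endpoints cause no difficulty. We obtain
$$|J|\le\tfrac\pi2\,2^ke^{-\pi t/2}. \tag{5}$$

To bound $|J|$ from below, note that $W_{n-j}=\overline{W_j}$ and
$$\frac{W_{j+1}}{W_j}=\frac{1+it/(j+1)}{1-it/(n-j)} .$$
Write $j=n/2+d$. For $d\ge0$ this ratio has modulus at most $e^{-c_\tau d/n}$, with $c_\tau>0$. So the terms with $|d|>n^{0.6}$ contribute $o(|W_{n/2}|)$ in total. For $|d|\le n^{0.6}$ the argument of the ratio is
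$$\arctan\frac t{j+1}+\arctan\frac t{n-j}=4\tau+O\Big(\frac{d^2}{n^2}+\frac1n\Big).$$
Since $W_{n/2}>0$, it follows that $\arg W_j=4\tau d+o(1)$ in this range. The phases of $W_j$ and $g_j$ thus cancel, and $J=(\frac12+o(1))\sum_j|W_j|$.

The product formula for the gamma function gives
$$W_{n/2}=\frac1{n+1}\prod_{l>n/2}\Big(1+\frac{t^2}{l^2}\Big)^{-1}\ge\frac{e^{-2t^2/n}}{n+1}.$$
Comparing with (5) yields $k\ln2\ge\pi t/2-2t^2/n-O(\ln n)$. Dividing by $n$ completes the proof. ∎

## 7 Proof of the phase gate theorem (Theorem 4)

Let $C=L^2(\mathbb R^n)$ be a system of $n$ oscillators, with positions $\mathbf Q$ and momenta $\mathbf P$ satisfying $[Q_j,P_l]=i\delta_{jl}$. Define the controlled displacement
$$D(a,b)=\sum_{\xi,\upsilon}|\xi,\upsilon\rangle\langle\xi,\upsilon|\otimes e^{ia\langle x,\mathbf P\rangle}e^{ib\langle y,\mathbf Q\rangle}.$$
The parties will pass $C$ back and forth and move $(a,b)$ around a closed path. The next lemma bounds the cost of each transfer. We first deduce the theorem from it, and then prove it in Sections 7.1 and 7.2. Put $\eta=e^{-\ln^2V}$.

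**Lemma 6.** *There are systems $A$ and $B$ of $O(n\ln^5V)$ qubits, a unit vector $\tilde\Omega\in A\otimes C\otimes B$, and a real number $E$ with the following property. For every admissible $\psi$ and all $a^2,b^2\le2$, the state $D(a,b)(\psi\otimes\tilde\Omega)$ satisfies*
$$H^\eta_{\max}(C|B\mathsf Y)\le E+\tfrac\pi2a^2V+o(V),\qquad H^\eta_{\max}(C|A\mathsf X)\le-E+\tfrac\pi2b^2V+o(V),$$
*with uniform error terms.*

*Proof of Theorem 4.* We describe an exact protocol, compress it, and then make the compression independent of the input state.

**The exact protocol.** The parties share $\tilde\Omega$, with Alice holding $AC$ and Bob holding $B$. When Alice holds $C$, she can turn $D(a,b)$ into $D(a',b)$. When Bob holds $C$, he can apply $e^{i(b'-b)\langle y,\mathbf Q\rangle}$. By the Weyl relations, this turns $D(a,b)$ into $e^{-ia(b'-b)\langle x,y\rangle}D(a,b')$.

Choose real numbers $s_0,\dots,s_r$ with
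$$|s_j|=\sqrt{\frac2{r\cos(\pi/r)}}\,\sin\frac{\pi j}r\qquad\text{and}\qquad(-1)^js_js_{j+1}\ge0 .$$
Then $s_0=s_r=0$, and
$$\sum_{j=0}^{r-1}(-1)^js_js_{j+1}=1,\qquad\sum_{j=0}^rs_j^2=\frac1{\cos(\pi/r)}\le2. \tag{6}$$

Start from $a=b=0$. For $j=1,\dots,r$, the holder of $C$ sets his or her parameter to $s_j$ and sends $C$ to the other party. At the end Alice resets $a$ to zero. The displacement is then the identity, and the accumulated phase is $\langle x,y\rangle$ times
$$-\sum_{j=2,4,\dots,r}s_{j-1}(s_j-s_{j-2})=1,$$
by (6). The protocol therefore maps $\psi\otimes\tilde\Omega$ exactly to $U\psi\otimes\tilde\Omega$.

The support of $\tilde\Omega$ on $C$ has dimension at most $\dim AB$. Its displaced copies, over all labels and steps, span a space of dimension at most $(r+2)\dim AB\cdot\dim\mathsf{XY}$. We replace $C$ by this space. Each local operation is an isometry between subspaces of it, and we extend that isometry to a unitary. All systems are now finite-dimensional.

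**Compression.** Suppose for now that $\psi$ is known. At message $j$ the state has the form in Lemma 6, with the accumulated phases absorbed into $\psi$. The sender's parameter is $s_j$ and the receiver's is $s_{j-1}$. By Lemma 1, the transfer can be made with error $O(\sqrt\eta)$ and
$$q_j\ln2=\tfrac\pi4(s_j^2+s_{j-1}^2)V+o(V),\qquad(q_j+e_j)\ln2\le(-1)^{j+1}E+\tfrac\pi2s_j^2V+o(V).$$
Here we fix $q_j$ independently of $\psi$. Any unused qubits carry halves of fresh ebits, which leaves $q_j+e_j$ unchanged.

By (6), $\sum_jq_j$ is the communication claimed in the theorem. Since $r$ is even, the terms $\pm E$ cancel, and $\sum_je_j\le o(V)$. An extra $o(V)$ qubits in the last message restore the supply of ebits, and any surplus is discarded. So we may take $\Theta$ to be $\tilde\Omega$ together with $r\lceil\log_2\dim C\rceil$ ebits. This state does not depend on $\psi$. The total error is $O(r\sqrt\eta)$.

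**Unknown inputs.** Consider all mixtures of protocols that use these message lengths and this $\Theta$. The squared fidelity of the output with $U\psi\otimes\Theta$ is affine in the mixture. As a function of the marginal $\varrho$ of $\psi$ on $\mathsf{XY}$, it has the form $\sum_l|\operatorname{tr}\varrho K_l|^2$, where the $K_l$ are obtained from the Kraus operators of the protocol. It is therefore convex and continuous in $\varrho$.

The admissible $\varrho$ form a compact convex set. By the minimax theorem, a single mixture has error $O(r\sqrt\eta)$ for all of them. The parties sample this mixture with shared randomness. ∎

### 7.1 A chain of oscillators

Let $m=\lceil\ln^4V\rceil$ and $M=2m+1$. Take $M$ oscillators $(q_j,p_j)$, $0\le j\le2m$, in their vacuum state, which is annihilated by every $c_j=(q_j+ip_j)/\sqrt2$. Define
$$\alpha_j=\frac{q_{j-1}+p_j}{\sqrt2},\qquad\alpha'_j=\frac{p_{j-1}+q_j}{\sqrt2}\qquad(1\le j\le2m),$$
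$$Q=q_0+p_1+q_2+\dots+q_{2m},\qquad P=p_0+q_1+p_2+\dots+p_{2m}.$$

A direct check shows that the three families $\{\alpha_j\}$, $\{Q,P\}$ and $\{\alpha_j'\}$ commute with one another, and that $[Q,P]=i$. The matrix $S_{jl}=[\alpha_j,\alpha_l]=-[\alpha'_j,\alpha'_l]$ has entries $-i/2$ just above the diagonal, $i/2$ just below it, and zeros elsewhere. It is invertible because its size is even.

By the Stone–von Neumann theorem, the Hilbert space is a tensor product of three factors, one for each family. Take $n$ copies of this system. Denote the three resulting factors by $A$, $C$ and $B$, in the order above, so that $C=L^2(\mathbb R^n)$. Let $\Omega$ be the joint vacuum, and write $\omega_A,\omega_B,\omega_{CB}$ for its marginals.

**Lemma 7.** *The entropy of $\omega_A$ is $O(n\ln^5V)$. There is a state $\sigma_{CB}$ with $\|\sigma_{CB}-\omega_{CB}\|_1\le\eta^4$ and the following property. If $\|z\|^2\le2V$ and the observable $K=\ln\omega_A-\ln\sigma_{CB}$ is measured in the state $e^{i\langle z,\mathbf P\rangle}\Omega$, then*
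$$\mathbb P\big[K>\tfrac\pi2\|z\|^2+o(V)\big]\le\eta^4,$$
*uniformly in $z$. The same statements hold with $A$ and $B$ exchanged and $\mathbf Q$ in place of $\mathbf P$.*

*Proof.* The antiunitary map that exchanges each $q_j$ with $p_j$ fixes the vacuum. It exchanges $\alpha_j$ with $\alpha'_j$ and $P$ with $Q$. So the last sentence follows from the others.

**Normal modes.** We first work with one copy. For $1\le l\le m$, put
$$\theta_l=\frac{\pi l}M,\qquad t_l=\cos\theta_l\ge\frac1M,\qquad v_l(j)=\sqrt{\frac2M}\;i^{\,j-1}\sin j\theta_l .$$
The vectors $v_l$ and $\bar v_l$ form an orthonormal eigenbasis of $S$, with eigenvalues $t_l$ and $-t_l$.

Write $\alpha_j=(g_j+g_j^\dagger)/\sqrt2$, where $g_j=(c_{j-1}-ic_j)/\sqrt2$. Since $[g_j,g_l^\dagger]=(I+S)_{jl}$, the operators
$$d_l=\frac{\sum_j\bar v_l(j)g_j}{\sqrt{1+t_l}},\qquad d'_l=\frac{\sum_jv_l(j)g_j}{\sqrt{1-t_l}},\qquad d_0=\frac1{\sqrt M}\sum_{j=0}^{2m}i^{\,j}c_j$$
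are $M$ independent annihilation operators, and all of them annihilate the vacuum. Now set
$$a_l=\frac{\sqrt{1+t_l}\,d_l+\sqrt{1-t_l}\,d_l'^{\,\dagger}}{\sqrt{2t_l}},\qquad b_l=\frac{\sqrt{1+t_l}\,d'_l+\sqrt{1-t_l}\,d_l^\dagger}{\sqrt{2t_l}} .$$
This is a two-mode squeezing transformation, and $a_l=t_l^{-1/2}\sum_j\bar v_l(j)\alpha_j$. Hence the $a_l$ are the modes of $A$, while the $b_l$ and $d_0$ are the modes of $CB$.

In the vacuum the pairs $(a_l,b_l)$ are independent. Each member of a pair is thermal with mean occupation $(1-t_l)/(2t_l)\le M$, that is, with inverse temperature
$$\beta_l=2\operatorname{artanh}t_l .$$
Each such mode has entropy $O(\ln M)$, which gives the entropy bound.

**The state $\sigma_{CB}$.** In $\omega_{CB}$ the $n$ copies of the mode $d_0$ are in their ground state. Define $\sigma_{CB}$ by making them thermal with inverse temperature $\beta_0=\ln^3V$. Then $\|\sigma_{CB}-\omega_{CB}\|_1\le2ne^{-\beta_0}\le\eta^4$ for large $V$.

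Let $N_l$, $N'_l$ and $N_0$ be the occupation numbers of $d_l$, $d_l'$ and $d_0$, summed over the $n$ copies. We have $b_l^\dagger b_l-a_l^\dagger a_l=d_l'^{\,\dagger}d'_l-d_l^\dagger d_l$, and the partition functions of paired modes cancel. Therefore
$$K=\sum_{l=1}^m\beta_l(N'_l-N_l)+\beta_0N_0-n\ln(1-e^{-\beta_0}). \tag{7}$$

**The law of $K$.** The state $e^{i\langle z,\mathbf P\rangle}\Omega$ is coherent. So the occupation numbers in (7) are independent Poisson variables, and the one belonging to a mode $d$ has mean $\|z\|^2\,|[d,P]|^2$.

The commutator $[c_j,P]$ equals $i/\sqrt2$ for even $j$ and $1/\sqrt2$ for odd $j$. It follows that $|[d_0,P]|^2=1/(2M)$, and that $[g_j,P]=f(j)$, where $f$ is the indicator of the even indices. The vector $Sf$ equals $-i/2$ at $j=1$ and vanishes elsewhere. Thus
$$|\langle v_l,f\rangle|^2=\frac{|\langle v_l,Sf\rangle|^2}{t_l^2}=\frac{1-t_l^2}{2Mt_l^2},$$
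and consequently
$$\mathbb EN'_l=\|z\|^2\frac{1+t_l}{2Mt_l^2},\qquad\mathbb EN_l=\|z\|^2\frac{1-t_l}{2Mt_l^2},\qquad\mathbb EN_0=\frac{\|z\|^2}{2M}.$$
Substituting into (7) gives
$$\mathbb EK=\|z\|^2\left[\frac2M\sum_{l=1}^m\frac{\operatorname{artanh}\cos\theta_l}{\cos\theta_l}+\frac{\beta_0}{2M}\right]+o(1).$$
We have $\beta_0/M\to0$. The summand decreases in $\theta$, so the first term in the bracket is at most
$$\frac2\pi\int_0^{\pi/2}\frac{\operatorname{artanh}\cos\theta}{\cos\theta}\,d\theta=\frac2\pi\int_0^1\!\!\int_0^{\pi/2}\frac{d\theta\,ds}{1-s^2\cos^2\theta}=\int_0^1\frac{ds}{\sqrt{1-s^2}}=\frac\pi2 .$$

Finally, each of the $M$ Poisson variables has mean at most $2MV$. It deviates from its mean by more than $V^{2/3}$ with probability at most $e^{-V^{1/4}}$. Outside these events, $|K-\mathbb EK|\le M\beta_0V^{2/3}=o(V)$. ∎

### 7.2 Removing the vacuum fluctuations

The vacuum itself does not give Lemma 6. The observables $\ln\omega_A$ and $\ln\omega_B$ each fluctuate on a scale of at least $\sqrt n$, which may be much larger than $V$. We fix both of their values in advance, as part of the shared state.

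*Proof of Lemma 6.* Let $\mathcal S$ be the common entropy of $\omega_A$ and $\omega_B$. The commuting observables $-\ln\omega_A$ and $-\ln\omega_B$ are nonnegative and have mean $\mathcal S$ in $\Omega$. By Markov's inequality, both are at most $4\mathcal S$ with probability at least $\frac12$.

Hence there are integers $E_A,E_B\in[0,4\mathcal S]$ such that the projectors
$$\Pi_A=\mathbf 1\{E_A\le-\ln\omega_A<E_A+1\},\qquad\Pi_B=\mathbf 1\{E_B\le-\ln\omega_B<E_B+1\}$$
satisfy
$$p:=\|\Pi_A\Pi_B\Omega\|^2\ge\frac1{2(4\mathcal S+1)^2}\ge V^{-O(1)}.$$
Set $\tilde\Omega=\Pi_A\Pi_B\Omega/\sqrt p$ and $E=E_A-E_B$. The two projectors have rank at most $e^{4\mathcal S+1}$, so their ranges are systems of the required size. We prove the first inequality of the lemma. The second follows by exchanging the roles of the parties.

We need two more projectors. Put $\ell=\frac\pi2a^2V+o(V)$, with the error term of Lemma 7, and let
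$$\Gamma=\mathbf 1\{-\ln\sigma_{CB}\le E_A+1+\ell\}.$$
Then $\Gamma\le e^{E_A+1+\ell}\sigma_{CB}$.

Next, let $\Pi_B'\le\Pi_B$ project onto the span of those eigenvectors of $\Pi_B(\sigma_B-\omega_B)\Pi_B$, within the range of $\Pi_B$, whose eigenvalues are at most $e^{-E_B}$. Since $\|\sigma_B-\omega_B\|_1\le\eta^4$, the rank of $\Pi_B-\Pi_B'$ is at most $\eta^4e^{E_B}$. Since also $\Pi_B\omega_B\le e^{-E_B}$, we get
$$\Pi_B'\sigma_B\Pi'_B\le2e^{-E_B},\qquad\operatorname{tr}\omega_B(\Pi_B-\Pi'_B)\le\eta^4. \tag{8}$$

Fix an admissible pair $(\xi,\upsilon)$ and put $z=a(x-\tilde x)$, so that $\|z\|^2\le a^2V$. The unitary
$$W_\upsilon=e^{ib\langle y,\mathbf Q\rangle}e^{ia\langle\tilde x,\mathbf P\rangle}$$
acts on $C$ and depends only on Bob's label. Displacements of $C$ commute with $\Pi_A$ and $\Pi_B$. So, up to a phase, the vector on $ACB$ attached to this pair is
$$W_\upsilon\Pi_B\chi_z,\qquad\text{where}\quad\chi_z=p^{-1/2}\,\Pi_Ae^{i\langle z,\mathbf P\rangle}\Omega .$$

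The displacement does not change the marginal on $B$, so (8) gives $\|(\Pi_B-\Pi'_B)\chi_z\|^2\le\eta^4/p$. On the range of $(1-\Gamma)\Pi_A$ we have $K>\ell$, so Lemma 7 gives $\|(1-\Gamma)\chi_z\|^2\le\eta^4/p$. Together,
$$\|W_\upsilon\Pi_B\chi_z-W_\upsilon\Pi'_B\Gamma\chi_z\|\le2\eta^2/\sqrt p\le\eta .$$

Different pairs $(\xi,\upsilon)$ give orthogonal components of the full state. Therefore $D(a,b)(\psi\otimes\tilde\Omega)$ is within $\eta$ in norm of a vector $G\chi$, where $\|\chi\|^2\le1/p$ and
$$G=\sum_\upsilon|\upsilon\rangle\langle\upsilon|\otimes W_\upsilon\Pi'_B\Gamma .$$
The unitaries $W_\upsilon$ disappear under the partial trace over $C$. Using (8) once more,
$$\|\operatorname{tr}_CGG^\dagger\|=\|\Pi'_B(\operatorname{tr}_C\Gamma)\Pi'_B\|\le2e^{E_A-E_B+1+\ell}.$$
Lemma 2 now yields
$$H^\eta_{\max}(C|B\mathsf Y)\le E+\ell+\ln(8e/p)=E+\tfrac\pi2a^2V+o(V).\qquad∎$$
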